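# Function-Free Horn Clauses Are Hard to Approximate Against a Single Four-Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Jappy proved that the least error of $k$ function-free Horn clauses is hard to approximate, by a reduction in which clauses are colors and edges are negative examples. We ask what happens when the coloring is placed inside one fixed negative example, the complete graph $K_c$. For $c\le 3$, one clause is as good as any number of clauses. For $c\ge 4$, we show that $K_c$ can stand for any set of negative examples: every sample can be translated in polynomial time into undirected graphs, so that one clause separates a set of positive examples from the negative ones if and only if one clause separates the corresponding graphs from $K_c$. The least error then admits no polynomial-time approximation, without any complexity hypothesis. It also follows that deciding whether the direct product of given graphs is 4-colorable is NEXP-complete, whereas for three colors the problem is in NP.

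## 1 Introduction and motivation

A basic task of Inductive Logic Programming (ILP) is to find a few Horn clauses that make few errors on a sample. Nock and Jappy [6] showed that the least error is hard to approximate. Their reduction spreads a coloring problem over the sample, with one clause for each color and one negative example for each edge. Once predicates may be binary, even finding one consistent clause becomes harder. The problem is $\Sigma_2^p$-complete when the length of the clause is bounded [4]. Without that bound it is coNEXP-complete, being the complement of the product homomorphism problem of Willard [16] and of ten Cate and Dalmau [2]. In these results the negative examples are part of the input.

There is a second way to put coloring into the problem of [6]. A clause over one binary predicate covers the example $K_c$ exactly when its body is $c$-colorable. Suppose that $K_c$ is the *only* negative example, and that all positive examples are undirected graphs. Does the number of clauses still matter, and how hard is the least error to approximate?

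The first half of the question is Hedetniemi's conjecture in another form. The conjecture says that a product of graphs which are not $c$-colorable is not $c$-colorable (see [18]). It holds for $c\le3$ by El-Zahar and Sauer [3]. Shitov [9] refuted it for large $c$, and later work [11, 17, 13] reached every $c\ge4$. For $c\geq 5$, Tardif [12] found infinitely many graphs that are not $c$-colorable but whose pairwise products are. Raanes [8] has shown that two graphs of arbitrarily large chromatic number can have a 4-colorable product. These results show that colorable products exist. They do not say how hard such products are to recognize, and we know of no earlier lower bound beyond NP-hardness.

We prove that for $c\ge4$ such products simulate every sample, with polynomial overhead. The full hardness of [16, 2] therefore occurs for undirected graphs and the fixed target $K_4$. The main tool is borrowed from the counterexamples of Tardif and Wrochna [11, 17, 13]. They combine wide colorings with maps that take few values and are defined by walks. We turn that device into a general way of imposing constraints on a graph.

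Section 2 defines the problem. Section 3 derives the case of at most three colors from [3]. Section 4 proves the simulation theorem, and section 5 draws its consequences.

## 2 An ILP approximation problem with one negative example

As in [6], examples are ground function-free Horn clauses, and a clause *covers* an example if it θ-subsumes it. Hypotheses contain no constants, and predicates have positive arity. All clauses have the same head predicate $q$, which occurs in no body.

We view a clause as a finite structure whose elements are its terms and whose facts are its literals, head included. Then $C$ covers $A$ if and only if there is a homomorphism from $C$ to $A$, written $C\to A$.

Let $A_1,\dots,A_m$ be the positive examples of a sample, and put $[m]=\{1,\dots,m\}$. For nonempty $I\subseteq[m]$, let $A_I=\prod_{i\in I}A_i$ be the direct product, in which a fact holds when it holds in every coordinate. We use the same notation for products of graphs.

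**Definition 1.** *A nonempty set $I\subseteq[m]$ is* separable *if some clause covers every $A_i$ with $i\in I$ and covers no negative example.*

**Lemma 1** (after Plotkin [7]). *The set $I$ is separable if and only if $A_I\not\to B$ for every negative example $B$.*

*Proof.* With its elements read as variables, $A_I$ is a Horn clause covering each $A_i$, $i\in I$. Every other such clause maps to $A_I$. □

Graphs are finite, undirected and loopless. We identify a graph $G$ with the example $q(l)\leftarrow\bigwedge e(u,v)$, where $(u,v)$ ranges over the ordered pairs of adjacent vertices and $l$ is any vertex. For fixed $c\ge2$ and $k\ge1$ we study the following problem.

**Name:** *Opt*($k$ clauses against $K_c$).
**Instance:** Positive examples $G_1,\dots,G_m$, which are graphs, the negative example $K_c$, and a positive integer weight $w(\cdot)$ for each example.
**Feasible Solutions:** Sets of at most $k$ function-free Horn clauses.
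**Cost Function:** The weight of the positive examples covered by no clause, plus $w(K_c)$ if some clause covers $K_c$.

By lemma 1, $I$ is separable in such an instance if and only if $\chi(G_I)>c$. The clause with empty body covers every example, so the optimum is

$$\mathrm{opt}_k=\min\Big\{\,w(K_c),\ \min_{I_1,\dots,I_k}\ \sum_{i\notin I_1\cup\dots\cup I_k}w(G_i)\Big\},\tag{1}$$

where each $I_j$ is empty or separable.

## 3 Result on at most three colors

**Theorem 1.** *Let $c\in\{2,3\}$, and let each $G_i$ have at most $n$ vertices. For every $k\ge1$,*

$$\mathrm{opt}_k=\min\Big\{w(K_c),\sum_{i:\ \chi(G_i)\le c}w(G_i)\Big\}.$$

*This value is attained by at most one clause, whose body has at most $n(2n)^{\lceil\log_2m\rceil}$ variables. Deciding whether $\mathrm{opt}_k$ is at most a given integer is in coNP.*

We use the strong form of the theorem of El-Zahar and Sauer.

**Theorem 2** ([3]; see also [14]). *Let $G,G'$ be connected graphs that are not 3-colorable, containing odd cycles $C,C'$. Then $(G\times C')\cup(C\times G')$ is not 3-colorable.*

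*Proof of theorem 1.* Let $I=\{i:\chi(G_i)>c\}$. Every separable set is contained in $I$. By (1), it suffices to find, when $I\ne\emptyset$, a graph of the stated size that is not $c$-colorable and maps to every $G_i$, $i\in I$. This graph is the body of the clause, and the head gets a new variable.

For $c=2$, take the cycle whose length is the largest odd number not exceeding $n$.

For $c=3$, choose in each $G_i$, $i\in I$, a component that is not 3-colorable. Merge these graphs in pairs by theorem 2, using shortest odd cycles. A merged graph is connected, maps to both of its parents, and has an odd cycle of length at most $n$. Each of the at most $\lceil\log_2 m\rceil$ rounds multiplies the largest order by at most $2n$.

Finally, colorings of the $c$-colorable $G_i$ certify any true lower bound on $\mathrm{opt}_k$. □

## 4 Result on four or more colors

**Theorem 3.** *Fix $c\ge4$. From any sample with positive examples $A_1,\dots,A_m$, one can compute in polynomial time connected triangle-free graphs $G_1,\dots,G_m$, each with a $(c+1)$-coloring, such that for every nonempty $I\subseteq[m]$:*

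*(a) $I$ is separable in the given sample if and only if $\chi(G_I)>c$;*

*(b) if a clause with $N$ variables in its body covers all $G_i$, $i\in I$, but not $K_c$, then a clause with at most $N$ body literals covers all $A_i$, $i\in I$, and no negative example.*

The predicates, their arities and the number of negative examples in the given sample are unrestricted. The proof passes through an intermediate problem about walks. Two vertices, possibly equal, are *$\ell$-joined* if some walk between them has length at most $\ell$ and the same parity as $\ell$. In a graph without isolated vertices, this is equivalent to a walk of length exactly $\ell$.

**Definition 2.** *A* walk system *consists of a finite set of* marks, *a family of nonempty sets of marks called* demands, *and a family of triples $(p,p',\ell)$ called* conflicts, *where $p,p'$ are marks, possibly equal, and $\ell\ge8$.*

*Let $D\ge0$ be even. A* model with margin $D$ *on a graph $X$ gives each vertex a set of marks so that:*

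- *every vertex carries at least one mark from every demand;*
- *for each conflict $(p,p',\ell)$, no vertex carrying $p$ is $(\ell+D)$-joined to a vertex carrying $p'$.*

**Proposition 1.** *Consider a walk system whose demands have size at most $r$, with lengths written in unary. One can compute in polynomial time a connected graph $H$, with a $(c+1)$-coloring, such that for every graph $X$:*

*(i) if $X$ has a model with margin $16r$, then $X\times H$ is $c$-colorable;*

*(ii) if $X$ is connected, $\chi(X)>c$ and $X\times H$ is $c$-colorable, then $X$ has a model with margin $0$.*

*Proof.* The graph $H$ contains a clique on $[c]$, the *palette*. Every other vertex has a list of at most three colors from $\{1,2,3,4\}$ and is adjacent to the palette vertices outside its list. So $H$ is connected.

For each demand $\{p_1,\dots,p_h\}$, create *terminals* $u_1,\dots,u_h$, where $u_j$ *stands for* $p_j$. Their lists are $\{1,2,3\}$, except that $3$ is removed from the list of $u_1$ and $2$ from the list of $u_h$.

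Let $u,u'$ be terminals, possibly equal, with colors $a,a'$ in their respective lists. A *wire* of length $t\ge8$ from $(u,a)$ to $(u',a')$ is built as follows. Choose $a_0,\dots,a_{t-1}\in\{1,2,3,4\}$, any three consecutive terms distinct, with

$$a_0=a,\qquad a_1=a_{t-2}=4,\qquad a_{t-1}=a'.$$

Add a path $u=v_0,v_1,\dots,v_t=u'$ with new inner vertices, and give the inner vertex $v_j$ the list $\{a_{j-1},a_j\}$. The lists of $v_j$ and $v_{j+1}$ then share only $a_j$, for $0\le j<t$.

To see that the sequence exists, follow its last two terms as it grows. From the pair $12$, three steps reach $12,13,14,31,32,41,42$. Four steps reach all pairs of distinct colors except $31$ and $41$. Five reach all except $12$, and six or more reach all. We have $t-2\ge6$ steps available.

**Fact 1.** *Let $f(\cdot,u)$ and $f(\cdot,u')$ map $V(X)$ into the lists of $u$ and $u'$. They extend, within the lists, to a proper coloring $f$ of the product of $X$ with the wire if and only if no walk of length $t$ leads from an $x$ with $f(x,u)=a$ to a $y$ with $f(y,u')=a'$.*

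Indeed, along a walk $x_0,\dots,x_t$, the value $f(x_0,u)=a_0$ forces $f(x_j,v_j)=a_j$ for all $j<t$, and so $f(x_t,u')\ne a'$.

Conversely, for $0<j<t$, put $f(x,v_j)=a_j$ if a walk of length $j$ leads to $x$ from some $z$ with $f(z,u)=a$. Otherwise put $f(x,v_j)=a_{j-1}$. Adjacent pairs $(x,v_j)$ and $(y,v_{j+1})$ could only share the color $a_j$. If $f(x,v_j)=a_j$, then a walk of length $j+1$ leads to $y$ from such a $z$. Hence $f(y,v_{j+1})\ne a_j$, by construction if $j+1<t$ and by hypothesis if $j+1=t$. This proves the fact.

We complete $H$ with two kinds of wires.

- For each demand and each $j<h$, a wire of length $8$ runs from $(u_j,2)$ to $(u_{j+1},3)$.
- For each conflict $(p,p',\ell)$ and all terminals $u,u'$ standing for $p,p'$, a wire of length $\ell$ runs from $(u,1)$ to $(u',1)$.

A $(c+1)$-coloring of $H$ gives each palette vertex its own color, each terminal the color $c+1$, and each inner vertex $v_j$ the color $a_j$.

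*Proof of (i).* Put $f(x,\alpha)=\alpha$ for $\alpha$ in the palette. For the terminals of a demand $\{p_1,\dots,p_h\}$, put

$$f(x,u_j)=\begin{cases}1&\text{if $x$ is $8(j-1)$-joined to a vertex carrying $p_j$,}\\ 2&\text{otherwise, if $x$ is $8(j-1)$-joined to a vertex carrying some $p_{j'}$, $j'>j$,}\\ 3&\text{otherwise.}\end{cases}$$

Every vertex carries a mark of the demand, so $f(x,u_1)\ne3$. Also $f(x,u_h)\ne2$, so the lists are respected.

Suppose that $f(x,u_j)=2$ and that a walk of length $8$ leads from $x$ to $y$. Then $y$ is $8j$-joined to a vertex carrying some $p_{j'}$ with $j'\ge j+1$, so $f(y,u_{j+1})\ne3$.

For the wire of a conflict $(p,p',\ell)$, suppose that a walk of length $\ell$ joins vertices $x,y$ with $f(x,u)=f(y,u')=1$. Then carriers of $p$ and $p'$ are $(\ell+16r)$-joined, which the margin excludes. So fact 1 extends $f$ over every wire.

*Proof of (ii).* Let $f$ be a $c$-coloring of $X\times H$. We first fix the palette by a standard argument. If $f(x,\cdot)$ repeats a color on the palette, then for every neighbor $y$ of $x$, the map $f(y,\cdot)$ omits that color on the palette. If every $x$ had a repeated color, these colors would therefore $c$-color $X$. So some $f(x,\cdot)$ is a bijection on the palette. This forces the same bijection at the neighbors of $x$, and hence everywhere. After renaming colors, $f(x,\alpha)=\alpha$ for all $x$ and $\alpha$, and $f$ respects the lists.

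Let $x$ carry $p$ if $f(x,u)=1$ for some terminal $u$ standing for $p$. Since $X$ has no isolated vertices, fact 1 shows that the conflicts are respected. Every $x$ lies on a closed walk of length $8$, so $f(x,u_j)=2$ implies $f(x,u_{j+1})\ne3$. As $f(x,u_1)\ne3$ and $f(x,u_h)\ne2$, some $f(x,u_j)$ equals $1$. So the demands are met. □

We now construct the graphs of theorem 3.

**Step 1: sorted graphs.** A *sorted graph* assigns a sort to each vertex, adjacent vertices having different sorts. Homomorphisms of sorted graphs preserve sorts. Their product consists of the tuples whose entries all have the same sort, with coordinatewise adjacency.

Add to every example a new binary predicate, true of all pairs of its constants. This changes no homomorphism from $A_I$ to an example.

For a structure $A$, define a sorted graph $R(A)$ as follows. The elements of $A$ are vertices, all of one sort. Each fact $P(t_1,\dots,t_h)$ contributes a path on $h$ new vertices, whose $j$-th vertex has sort $(P,j)$ and is adjacent to $t_j$. Then $R(A)\to R(B)$ if and only if $A\to B$. Moreover $R(A_I)$ is the product $R_I$ of the sorted graphs $R_i=R(A_i)$, $i\in I$.

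Number the sorts $1,\dots,s$. Let $T$ be the disjoint union of the $R(B)$ over the negative examples $B$. The new predicate makes $R_I$ connected, so lemma 1 gives:

**Fact 2.** *The set $I$ is separable if and only if $R_I\not\to T$.*

Put $r=\max\{c+4,\ 2m+1,\ |V(T)|+3\}$ and $D=16r$.

**Step 2: three incomparable graphs.** For $n\ge3$ and $d\ge1$, the vertices of $\Omega(n,d)$ are the vectors in $\{0,\dots,d+1\}^n$ with exactly one entry $0$ and at least one entry $1$. Vectors $x,y$ are adjacent if, in each coordinate, $|x_i-y_i|=1$ or $x_i=y_i=d+1$. This is the graph $W(d+1,n)$ of [10].

**Theorem 4** ([10, 1]; [5] for $d=1$). *$\chi(\Omega(n,d))=n$.*

Color each vector by the position of its $0$. This coloring is *wide*: no two vertices of the same color are $(2d+1)$-joined. Indeed, to return to $0$ in an odd number of steps, a coordinate must climb to $d+1$, stay there for a step, and descend.

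The graph is also connected. From a vertex with $x_i=0$ and $x_j=1$, repeatedly swap these two entries and raise the others, until the others all equal $d+1$. This reaches an edge that depends only on $\{i,j\}$. Vertices with two entries $1$ connect these edges to one another.

For $j=1,2,3$ define, in turn,

$$d_j=D+\sum_{j'<j}|V(Z_{j'})|,\qquad Z_j=\Omega(c+j,d_j),\qquad g_j=2d_j+1-D,$$

and fix a vertex $z_j$ of $Z_j$. Each $g_j$ is odd and exceeds $8$. As $c$ is fixed, the three graphs have polynomial size. The next fact is the classical trade between chromatic number and odd girth.

**Fact 3.** *Let $j\ne j'$. Under any map $V(Z_j)\to[c+j']$, two vertices with the same image, possibly equal, are $g_{j'}$-joined.*

If $j'<j$, theorem 4 gives two adjacent vertices with the same image. If $j'>j$, then $Z_j$ has an odd cycle of length at most $|V(Z_j)|\le g_{j'}$, and a vertex of this cycle is $g_{j'}$-joined to itself.

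**Step 3: the graphs $X_i$.** Put

$$\rho=2d_3+1+\sum_{j=1}^3|V(Z_j)|,\qquad \mu=12\rho,\qquad L=(4s+4)\mu .$$

Note that $\rho>D$. For a sort $\sigma$, put

$$\lambda_1(\sigma)=\sigma\mu,\qquad\lambda_2(\sigma)=(s+1-\sigma)\mu,\qquad\lambda_3(\sigma)=\mu .$$

The unsorted graph $X_i$ is obtained from $R_i$, whose vertices we now call *hubs*. Replace each edge by a path of length $L$. To each hub of sort $\sigma$, attach three paths, its *legs*, of lengths $\lambda_1(\sigma),\lambda_2(\sigma),\lambda_3(\sigma)$. Identify the far end of leg $j$ with the vertex $z_j$ of a new copy of $Z_j$, called a *$j$-anchor*.

The graph $X_i$ is connected. Its odd cycles lie inside anchors, so it is triangle-free. Distinct anchors are at distance at least $2\mu$.

For $v\in V(X_i)$, let $\delta_j(v)$ be the distance from $v$ to the nearest $j$-anchor, and let $\varepsilon_j(v)=\min_{j'\ne j}\delta_{j'}(v)$.

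**Fact 4.** *There is a map $\gamma_{ij}$ from $\{v\in V(X_i):\varepsilon_j(v)>\rho\}$ to $[c+j]$ such that no two vertices with the same image are $(g_j+D)$-joined in $X_i$.*

All the paths added above have even length. They form a bipartite graph with all hubs and all ends of legs on one side. Send that side to $z_j$, the other side to a neighbor of $z_j$, and each $j$-anchor identically to $Z_j$. This gives a homomorphism to $Z_j$ from $X_i$ with its other anchors deleted. Let $\gamma_{ij}$ be its composition with the wide coloring. A walk of length at most $g_j+D=2d_j+1\le\rho$ that starts in the domain of $\gamma_{ij}$ meets no deleted anchor. The fact follows.

**Fact 5.** *If $\delta_j(v)\le\lambda_j(\sigma)+5\rho$ for $j=1,2,3$, then $v$ is within distance $5\rho$ of a hub of sort $\sigma$.*

For each $j$, the hub of a nearest $j$-anchor is within distance $(s\mu+5\rho)+\rho+s\mu\le(2s+1)\mu<L/2$ of $v$. So these three hubs coincide. Call this hub $u$, let $\tau$ be its sort, and let $t$ be its distance from $v$.

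Call leg $j$ of $u$ together with its anchor, but without $u$, *branch $j$*. We always have $\delta_j(v)\ge\lambda_j(\tau)-t$. If $v$ is outside branch $j$, then $\delta_j(v)=\lambda_j(\tau)+t$.

If $v$ is outside branch 3, the hypothesis for $j=3$ gives $t\le5\rho$. Otherwise $v$ is outside branches 1 and 2, and adding the hypotheses for $j=1,2$ again gives $t\le5\rho$. Hence $\lambda_j(\tau)\le\lambda_j(\sigma)+10\rho$ for $j=1,2$. This means $|\tau-\sigma|\mu\le10\rho$, so $\tau=\sigma$.

**Step 4: the walk system.** Below, $i$ ranges over $[m]$, $j$ over $\{1,2,3\}$, $a$ over $[c+j]$, and $\sigma$ over $[s]$. The marks are the symbols that appear. The demands are:

- (D1) for each $i,j$: $\{\mathsf{out}_{ij}\}\cup\{\mathsf{col}_{ija}:a\in[c+j]\}$;
- (D2) for each $j$: $\{\mathsf{at}_j\}\cup\{\mathsf{in}_{ij'}:i\in[m],\ j'\ne j\}$;
- (D3) for each $\sigma$: $\{\mathsf{far}_{\sigma1},\mathsf{far}_{\sigma2},\mathsf{far}_{\sigma3}\}\cup\{\mathsf{lab}_b:b\in V(T)\text{ of sort }\sigma\}$.

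The conflicts are:

- (C1) $(\mathsf{col}_{ija},\mathsf{col}_{ija},g_j)$;
- (C2) $(\mathsf{in}_{ij},\mathsf{out}_{ij},\rho)$ and $(\mathsf{in}_{ij},\mathsf{out}_{ij},\rho+1)$;
- (C3) $(\mathsf{at}_j,\mathsf{far}_{\sigma j},\lambda_j(\sigma))$;
- (C4) $(\mathsf{lab}_b,\mathsf{lab}_{b'},L)$, for distinct nonadjacent $b,b'\in V(T)$.

The first two demands detect anchors. The third reads a sort from the distances to the anchors, and asks for a vertex of $T$ of that sort.

All demands have size at most $r$. Let $H$ be given by proposition 1, and define

$$G_i=X_i\times H .$$

The construction takes polynomial time. Each $G_i$ inherits triangle-freeness from $X_i$ and a $(c+1)$-coloring from $H$. A product of connected nonbipartite graphs is connected and nonbipartite [15], so each $G_i$ and each $X_I$ is connected. The graphs $G_I$ and $X_I\times H$ map to each other, so they have the same chromatic number.

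**Proposition 2.** *If $X_I\times H$ is $c$-colorable, then $R_I\to T$.*

*Proof.* Let $u$ be a vertex of $R_I$, of sort $\sigma$. It is a tuple of hubs, and hence a vertex of $X_I$. Following leg $j$ in all coordinates at once gives a walk of length $\lambda_j(\sigma)$ from $u$ to a vertex $y_j$. The diagonal of the product of the corresponding anchors is a copy $Z$ of $Z_j$ containing $y_j$. In particular $\chi(X_I)>c$, so proposition 1(ii) gives a model with margin $0$ on $X_I$. Fix one such model for all $u$.

Suppose that $y_j$ carries $\mathsf{in}_{ij'}$ with $j'\ne j$. Every vertex of $Z$ is $\rho$-joined or $(\rho+1)$-joined to $y_j$, so by (C2) none carries $\mathsf{out}_{ij'}$. By (D1), each carries some $\mathsf{col}_{ij'a}$. Then fact 3 contradicts (C1).

Therefore $y_j$ carries $\mathsf{at}_j$, by (D2). By (C3), $u$ carries no $\mathsf{far}_{\sigma j}$. By (D3), it carries some $\mathsf{lab}_b$ with $b$ of sort $\sigma$. Choose one such $b$ as $\varphi(u)$.

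Let $u,u'$ be adjacent in $R_I$. They have different sorts, so $\varphi(u)\ne\varphi(u')$. They are $L$-joined in $X_I$, so (C4) makes $\varphi(u)$ and $\varphi(u')$ adjacent. □

Say that $x\in V(X_I)$ is *close* to $u\in V(R_I)$ if $x_i$ is within distance $5\rho$ of $u_i$ for every $i\in I$. Each $x$ is close to at most one $u$.

**Proposition 3.** *Let $X'$ be an induced subgraph of $X_I$, and let $U$ be the set of vertices of $R_I$ to which some vertex of $X'$ is close. If the subgraph $R_I[U]$ induced by $U$ maps to $T$, then $X'\times H$ is $c$-colorable.*

*Proof.* Let $\varphi:R_I[U]\to T$. By proposition 1(i), it suffices to give a model with margin $D$ on $X'$. For $i\notin I$, every vertex carries $\mathsf{out}_{ij}$, and none carries $\mathsf{in}_{ij}$ or $\mathsf{col}_{ija}$. This satisfies (D1), (C1) and (C2) for such $i$. The other marks are placed as follows.

| Mark | Carried by $x$ when |
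|---|---|
| $\mathsf{out}_{ij}$ | $\varepsilon_j(x_i)\le\rho$ |
| $\mathsf{col}_{ija}$ | $\varepsilon_j(x_i)>\rho$ and $\gamma_{ij}(x_i)=a$ |
| $\mathsf{in}_{ij}$ | $\varepsilon_j(x_i)>4\rho$ |
| $\mathsf{at}_j$ | $\delta_j(x_i)\le4\rho$ for all $i\in I$ |
| $\mathsf{far}_{\sigma j}$ | $\delta_j(x_i)>\lambda_j(\sigma)+5\rho$ for some $i\in I$ |
| $\mathsf{lab}_b$ | $x$ is close to some $u\in U$ with $\varphi(u)=b$ |

Demand (D1) is met by definition.

For (D2), suppose that $x$ does not carry $\mathsf{at}_j$, and take $i\in I$ with $\delta_j(x_i)>4\rho$. Since $2\mu>8\rho$, at most one $j'$ has $\delta_{j'}(x_i)\le4\rho$. Take that $j'$ if it exists, and any $j'\ne j$ otherwise. Then $j'\ne j$ and $x$ carries $\mathsf{in}_{ij'}$.

For (D3), suppose that $x$ carries none of the three marks $\mathsf{far}_{\sigma j}$. By fact 5, applied in each coordinate, $x$ is close to some $u$ of sort $\sigma$. So it carries $\mathsf{lab}_{\varphi(u)}$.

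For the conflicts, note that a walk in $X'$ projects to a walk of the same length in each $X_i$, $i\in I$.

- (C1) is fact 4.
- (C2) holds because carriers of $\mathsf{in}_{ij}$ and $\mathsf{out}_{ij}$ are at distance more than $3\rho\ge\rho+1+D$.
- For (C3), let $x$ be $(\lambda_j(\sigma)+D)$-joined to a carrier of $\mathsf{at}_j$. Then $\delta_j(x_i)\le\lambda_j(\sigma)+D+4\rho\le\lambda_j(\sigma)+5\rho$ for all $i\in I$, so $x$ does not carry $\mathsf{far}_{\sigma j}$.
- For (C4), let $x,x'$ be $(L+D)$-joined and close to $u,u'$. The hubs $u_i,u'_i$ are at distance at most $L+11\rho<2L$, so they are equal or adjacent in $R_i$. If $u,u'$ have the same sort, then all coordinates are equal. If not, then all coordinates are adjacent. So $\varphi(u)$ and $\varphi(u')$ are equal or adjacent. □

*Proof of theorem 3.* Part (a) follows from fact 2 and propositions 2 and 3, with $X'=X_I$.

For (b), let $F$ be the underlying graph of the body of the clause. It has $N$ vertices, is not $c$-colorable, and maps to $X_I\times H$. Let $X'$ be induced by its image in $X_I$. Then $X'\times H$ is not $c$-colorable. By proposition 3, $R_I[U]\not\to T$ for a set $U$ of at most $N$ vertices.

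Let $C$ consist of the head of $A_I$ and of those body facts of $A_I$, over the original predicates, whose paths in $R_I$ meet $U$. This clause has at most $N$ body literals and covers all $A_i$, $i\in I$. Suppose that $C\to B$ for a negative example $B$, and extend this map arbitrarily to all elements of $A_I$. The extension preserves the added predicate, and hence every fact whose path meets $U$. This gives $R_I[U]\to R(B)$, a contradiction. □

## 5 Consequences on learnability

We combine theorem 3 with the following result.

**Theorem 5** ([2], building on [16]). *Given directed graphs $A_1,\dots,A_m$ and $B$, it is NEXP-complete to decide whether $\prod_iA_i\to B$.*

**Theorem 6.** *Fix $c\ge4$ and $k\ge1$.*

1. *Given graphs $G_1,\dots,G_m$, it is NEXP-complete to decide whether their product is $c$-colorable.*
2. *In Opt($k$ clauses against $K_c$), it is coNEXP-complete to decide whether $\mathrm{opt}_k$ is at most a given integer. Hardness holds for the integer $0$ and unit weights.*
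3. *There are instances of size polynomial in $m$, with $\mathrm{opt}_k=0$, in which every solution of cost $0$ has a clause with at least $3^m$ variables.*

*The lower bounds hold for connected triangle-free graphs given with $(c+1)$-colorings.*

*Proof.* For the upper bound in 1, guess a coloring of the product. To certify $\mathrm{opt}_k>t$ in nondeterministic exponential time, guess a family of sets $I$ together with $c$-colorings of their products. Then check that (1) exceeds $t$ when all other sets are treated as separable.

For the lower bounds, write each directed graph of theorem 5 as an example with its arcs in the body and with head $q(l)$, where $l$ is a new constant. Take $B$ as the negative example. Then $[m]$ is separable if and only if $\prod_iA_i\not\to B$, and theorem 3(a) gives 1.

Now add $k-1$ positive examples $q(l)\leftarrow P_j(l)$, each with a new predicate $P_j$. Each is separable alone. A clause covering one of them and any other positive example has an empty body, and so covers $B$. Apply theorem 3 to this sample. A solution of cost $0$ must spend $k-1$ clauses on the added examples, and must cover $G_1,\dots,G_m$ with the remaining one. So $\mathrm{opt}_k=0$ if and only if $[m]$ is separable. This gives 2.

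For 3, use the same construction, with $A_i$ the directed cycle whose length is the $i$-th odd prime and $B$ the directed cycle of length 2. The product of the $A_i$ is a directed cycle of odd length, so $[m]$ is separable. The body of any separating clause is not bipartite, so it contains an oriented cycle of odd length. On this cycle, the number of forward arcs minus the number of backward arcs is odd, and is divisible by all $m$ primes. The body therefore has at least $3^m$ literals, and theorem 3(b) gives the bound. □

Since $\mathrm P\ne\mathrm{NEXP}$, item 2 shows that no polynomial-time algorithm estimates $\mathrm{opt}_k$ within any finite factor. By item 3, none outputs a solution within any finite factor either. Neither conclusion depends on the optimum being zero. Give every example weight $W$, and add the positive example $K_2$ with weight $1$. Any clause covering $K_2$ covers $K_c$, so the gap between $0$ and $1$ becomes a gap between $1$ and $W$.

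Theorem 3 also describes how the error can depend on the number of clauses. The samples $S^+\cup S_1^-$ of [6] are built from a graph $\Gamma$, and their separable sets are the nonempty independent sets of $\Gamma$. After translation, with $w(K_c)$ large, $\mathrm{opt}_k$ is the least weight of a set of vertices whose removal makes $\Gamma$ $k$-colorable. This holds for all $k$ at once, and all the negative examples coming from edges have been replaced by one clique. By theorem 1, a triangle cannot play this role.

For graph products, item 1 shows that Hedetniemi's formula has no efficiently verifiable replacement: since $\mathrm{NP}\ne\mathrm{NEXP}$, 4-colorability of a product is not in NP when the input is the list of factors. The proof of item 3 gives $m$ graphs of size polynomial in $m$ whose product is not 4-colorable, although all its subgraphs with fewer than $3^m$ vertices are.

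The simulation has two limits. It treats the original negative examples as constraints, and does not preserve their individual weights. It also separates only chromatic number at most $c$ from $c+1$. In view of [8], it is natural to ask whether distinguishing 4-colorable products from products of arbitrarily large constant chromatic number is still NEXP-hard. We leave this open.
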